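# Limits of adaptation for iterated sieve posteriors and ordered Gaussian priors in indirect sequence space models with oscillating eigenvalues

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

### 1.1 The model and notation

We wish to recover a sequence $\theta^\circ\in\ell^2$ from the observations
$$Y_j=\lambda_j\theta_j^\circ+n^{-1/2}\xi_j,\qquad j\ge1 .$$
The $\xi_j$ are independent standard normal variables. The eigenvalues $\lambda_j$ are known, bounded and non-zero, and after a change of signs we may take them positive. We put $\Lambda_j:=\lambda_j^{-2}$ and mostly work with the rescaled data
$$X:=\sqrt n\,Y=\mu+\xi,\qquad \mu_j:=\sqrt n\,\lambda_j\theta^\circ_j .$$
We write $e_j$ for the $j$-th unit sequence, $P_J$ for the projection on the coordinates in $J$, and $\preceq$ for the usual order of symmetric operators. We set $L:=\log n$. "With high probability" means with probability tending to one as $n\to\infty$.

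### 1.2 Sobolev ellipsoids and contraction exponents

For $s>0$ let $\Theta_s:=\{\theta:\sum_j j^{2s}\theta_j^2\le1\}$. A *procedure* is a sequence of data-dependent distributions on $\ell^2$, such as posteriors or point masses at estimators. We denote by $\boldsymbol\theta$ a draw from this distribution, and by $\mathbb P_{\theta^\circ}$ the joint law of the data and the draw.

**DEFINITION 1.1** A procedure *attains the exponent $\rho$ on $\Theta_s$* if, for every $\varepsilon>0$,
$$\lim_{n\to\infty}\ \sup_{\theta^\circ\in\Theta_s}\mathbb P_{\theta^\circ}\big(\|\boldsymbol\theta-\theta^\circ\|^2>n^{-\rho+\varepsilon}\big)=0 .$$

Logarithmic factors are thus ignored, and all the losses established below are powers of $n$.

### 1.3 Assumption and examples

**ASSUMPTION 1.1** The sequence $\lambda$ is *of type $(a,b,v)$*, where $0\le a\le b$. This means that there is $c\ge2$ such that, for all real $m\ge1$:

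1. $c^{-1}j^{2a}\le\Lambda_j\le cj^{2b}$ for all $j$;
2. the interval $[m,cm]$ contains an *easy* index $i$, with $\Lambda_i\le ci^{2a}$, and a *hard* index $j$, with $\Lambda_j\ge c^{-1}j^{2b}$;
3. $c^{-1}m^v\le\sum_{j\le m}\Lambda_j\le cm^v$.

Necessarily $(2a+1)\vee 2b\le v\le 2b+1$. The usual condition $\lambda_j\asymp j^{-a}$ is the type $(a,a,2a+1)$. Here are three mildly ill-posed problems with $a<b$.

**EXAMPLE 1.1 (product kernel)** Consider deconvolution on the two-dimensional torus, with multipliers of order $\{(1+|k_1|)(1+|k_2|)\}^{-p}$, $p>0$. Listing the frequencies by increasing $|k|$ gives the type $(p/2,p,2p+1)$. The norm defining $\Theta_s$ is then equivalent to the isotropic Sobolev norm of order $2s$. A product of two Laplace kernels has $p=2$.

**EXAMPLE 1.2 (sparse perturbation)** Let $0<b-a<1/2$ and $\gamma:=1-2(b-a)$. Put $\lambda_j=j^{-b}$ if $j=\lfloor k^{1/\gamma}\rfloor$ for some integer $k$, and $\lambda_j=j^{-a}$ otherwise. The type is $(a,b,2a+1)$.

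**EXAMPLE 1.3 (boxcar)** Let $\lambda_j=|\sin(\pi j\alpha)|/(\pi j\alpha)$, where $\alpha>0$ is badly approximable, that is, $\inf_j j\operatorname{dist}(j\alpha,\mathbb Z)>0$. This is the motion blur model of JOHNSTONE AND RAIMONDO (2004).

**LEMMA 1.1** The boxcar is of type $(1,2,4)$. Moreover, for integers $1\le N\le m/2$ there are $N$ indices $i\le m$ with $\Lambda_i\ge c'm^4/N^2$, where $c'>0$ depends only on $\alpha$.

### 1.4 Main results of this article

JOHANNES AND LOIZEAU place a hyperprior on the dimension of a Gaussian sieve prior and apply Bayes' rule $\eta$ times, following BUNKE AND JOHANNES (2005). The self-informative limit $\eta=\infty$ is the projection estimator whose dimension maximises $\sum_{j\le m}X_j^2-3m$. This criterion measures only the fit to the data. Yet, for decreasing $\lambda_j\asymp j^{-a}$, they obtain adaptive minimax rates for $\theta^\circ$ itself. We ask how far their assumption on $\lambda$ can be weakened if the hyperprior, the prior variances and $\eta$ may all be redesigned with full knowledge of $n$ and $\lambda$.

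* Under ASSUMPTION 1.1, THEOREM 3.1 determines exactly which exponents can be attained simultaneously by hierarchical Gaussian sieve priors and their self-informative limits. The sieves follow the given order of the coordinates, and the prior variance of a coordinate does not depend on the dimension. The answer is the same for every $\eta\in[1,\infty]$.
* In particular, such a procedure can attain the minimax exponents on two ellipsoids $\Theta_s$ and $\Theta_t$, $s<t$, if and only if
$$v-2b\ge\frac12\qquad\text{and}\qquad\frac{2t+v}{2s+v}\ge\frac{v-2a}{v-2b}.$$
Adaptation over an interval of smoothness is therefore possible if and only if $a=b$.
* For the boxcar, no other totally ordered family of centred Gaussian priors repairs the failure. Whatever the family, diagonal or not, and whatever the hyperprior and $\eta$, a power of $n$ is lost on at least one of any three distinct Sobolev ellipsoids (THEOREM 4.2). Two ellipsoids can always be served (THEOREM 4.1).
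* The same impossibility holds in EXAMPLE 1.2 for three sufficiently close smoothness values, however small $b-a$ is (THEOREM 4.3).

Positive results on hierarchical or empirical Bayes adaptation in linear inverse problems include RAY (2013), JOHANNES ET AL. (2016), KNAPIK ET AL. (2016) and GUGUSHVILI ET AL. (2020). In the mildly ill-posed case they assume a single degree of smoothing, or eigenvalues that are monotone up to constants. Regular decay also underlies the transfer from prediction to estimation in BLANCHARD ET AL. (2018). GIORDANO AND SZABÓ (2026) obtain adaptive rates in the forward loss for truncated Gaussian priors in nonlinear problems, and pass to the parameter by stability estimates.

It is known that likelihood-based tuning can be ill suited to another loss. See ARBEL ET AL. (2013) and SZABÓ (2014) for pointwise loss and linear functionals, and HOFFMANN ET AL. (2015) for a general analysis. SZABÓ ET AL. (2013) show that tuning the scale of a given Gaussian prior by marginal likelihood is suboptimal for very smooth signals. The polynomial losses in these works are proved for particular priors. Ours concern the $\ell^2$ loss and hold for every hyperprior and, in SECTION 4.2, for every ordered Gaussian family. To our knowledge, neither the exact description nor these impossibility results were known.

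## 2 Frequentist benchmarks

### 2.1 Minimax optimality

Under ASSUMPTION 1.1, the projection estimator $\overline\theta^m:=(\mathbb 1_{j\le m}Y_j/\lambda_j)_j$ has quadratic risk at most $m^{-2s}+cm^v/n$ on $\Theta_s$. Conversely, when $cm^{2s+v}\le n$, the ellipsoid contains all sequences with $\theta_j=\pm(\Lambda_j/n)^{1/2}$ for $j\le m$ and $\theta_j=0$ otherwise. Assouad's lemma then shows that the minimax risk is of order $n^{-\rho^\star(s)}$, where
$$\rho^\star(s):=\frac{2s}{2s+v}.$$
We call a procedure *nearly minimax on $\Theta_s$* if it attains $\rho^\star(s)$ there.

### 2.2 Model selection

Adaptation is easy when the contrast is weighted according to the loss, as in CAVALIER ET AL. (2002). We record a simple version of this standard fact for comparison.

**PROPOSITION 2.1** Under ASSUMPTION 1.1, let $\widehat m$ maximise $\sum_{j\le m}\Lambda_j(X_j^2-L^2)$ over $1\le m\le n$. Then $\overline\theta^{\widehat m}$ is nearly minimax on every $\Theta_s$.

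The losses found below therefore come neither from the statistical problem nor from the family of projection estimators.

## 3 Iterated hierarchical sieve priors

### 3.1 Principle

Draw a real hyperparameter $U$ from a hyperprior $\pi$. Given $U=u$, draw $\boldsymbol\theta$ from $\mathcal N(0,C_u)$, where $C_u$ is a trace class covariance operator on $\ell^2$. Applying Bayes' rule $\eta$ times raises the likelihood to the power $\eta$. Regarding $\lambda$ as a diagonal operator, put
$$H_u:=I-(I+n\eta\,\lambda C_u\lambda)^{-1},\qquad Q_u(X):=\langle X,H_uX\rangle .$$
By conjugacy, under the iterated posterior, $\sqrt n\lambda\boldsymbol\theta$ has law $\mathcal N(H_uX,H_u/\eta)$ given $U=u$. The law of $U$ is proportional to
$$e^{\eta Q_u(X)/2}\det(I-H_u)^{1/2}\,\pi(du).$$
If $C_u$ increases with $u$, then so does $H_u$, because inversion reverses the order $\preceq$. Our lower bounds use only the following structure.

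**DEFINITION 3.1** An *ordered procedure* is given, for each $n$, by a Borel set $\mathcal U\subset\mathbb R$ and symmetric trace class operators with $0\preceq H_u\preceq H_{u'}\preceq I$ for $u\le u'$ in $\mathcal U$. The index $U$ is generated in one of two ways.

* **(H)** Given $X$, its law is proportional to $e^{\eta Q_u(X)/2}\nu(du)$, for some $\eta>0$ and some finite measure $\nu$.
* **(E)** The set $\mathcal U$ is countable and $U$ maximises $Q_u(X)-\operatorname{pen}(u)$, for some real function $\operatorname{pen}$.

The rule is assumed to be almost surely well defined. Given $(X,U)$, the law of $\sqrt n\lambda\boldsymbol\theta$ is symmetric about $H_UX$. All ingredients are deterministic and may depend on $n$ and $\lambda$.

A *sieve procedure* is an ordered procedure with $\mathcal U\subset\mathbb N$ and $H_m=\operatorname{diag}(h_j\mathbb 1_{j\le m})$, for some numbers $h_j\in[0,1]$.

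Sieve procedures include all iterated posteriors of the priors $\bigotimes_{j\le m}\mathcal N(0,\varsigma_j)\otimes\bigotimes_{j>m}\delta_0$, with arbitrary variances $\varsigma_j$ and an arbitrary hyperprior on $m$. Rule (E) covers empirical Bayes selection by penalised marginal likelihood. With $h_j=1$ it covers the self-informative limits, which we refer to as the case $\eta=\infty$.

### 3.2 Attainable exponents

For exponents $\rho(s)$, define
$$x_s:=\frac{\rho(s)}{2s},\qquad y_s:=\frac{1-\rho(s)}{v}.$$
On $\Theta_s$, the bias forces a procedure to be able to reach dimension $n^{x_s}$, while the variance forbids it to go beyond $n^{y_s}$.

**THEOREM 3.1** Let ASSUMPTION 1.1 hold, let $S\subset(0,\infty)$ be non-empty, and let $\rho:S\to(0,1)$. There is a sieve procedure attaining $\rho(s)$ on $\Theta_s$ for every $s\in S$ if and only if every pair $(s,t)\in S^2$ with $x_s>y_t$ satisfies both
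$$(s+b)\,x_s\le(t+a)\,y_t \tag{3.1}$$
and
$$\big(2s+2b+\tfrac12\big)\,x_s\le1. \tag{3.2}$$
In that case, for any prescribed sequence $\eta=\eta_n\in[1,\infty]$, the exponents are attained with standard normal sieve priors and a suitable hyperprior (a suitable penalty if $\eta=\infty$).

The two conditions reflect two different obstacles. On $\Theta_s$, the procedure must react to a hard coordinate near $n^{x_s}$ whose energy $\mu_j^2$ is only about $n^{1-2(s+b)x_s}$. Condition (3.1) says that a signal in $\Theta_t$ cannot supply more energy through an easy coordinate beyond $n^{y_t}$. Condition (3.2) says that the noise fluctuations, of order $n^{x_s/2}$, cannot do so either.

### 3.3 Minimax optimality

For $\rho=\rho^\star$ we have $x_s=y_s=1/(2s+v)$, so $x_s>y_t$ means $s<t$. Condition (3.1) becomes $(v-2b)/(2s+v)\ge(v-2a)/(2t+v)$, and (3.2) becomes $v-2b\ge1/2$.

**COROLLARY 3.1** Let ASSUMPTION 1.1 hold and let $S$ have at least two points. Some sieve procedure is nearly minimax on all $\Theta_s$, $s\in S$, if and only if $v-2b\ge1/2$ and
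$$2t+v\ \ge\ \frac{v-2a}{v-2b}\,(2s+v)\qquad\text{for all }s<t\text{ in }S .$$

For $a=b$ there is no restriction, in agreement with JOHANNES AND LOIZEAU. For $a<b$ the numbers $2s+v$ must be geometrically spaced. With the product of two Laplace kernels, optimality at Sobolev order $\sigma$ excludes optimality at every order in $(\sigma,3\sigma+10)$. For the boxcar, THEOREM 3.1 shows that a sieve procedure which is nearly minimax on one ellipsoid attains no larger exponent on any smoother one.

## 4 Ordered families of Gaussian priors

One may hope to escape COROLLARY 3.1 by reordering the coordinates or by changing the family of priors. DEFINITION 3.1 covers randomly truncated Gaussian series in any basis, with coefficient variances that do not depend on the truncation level. It also covers the scale families $\mathcal N(0,uC)$ and the regularity family $\bigotimes_j\mathcal N(0,j^{-1-2\beta})$, indexed by $u=-\beta$.

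### 4.1 Two ellipsoids

**THEOREM 4.1** Let ASSUMPTION 1.1 hold, let $0<s<t$ and let $\eta_n\in[1,\infty]$. After a reordering of the coordinates that depends on $n$, $s$ and $t$, there is a hierarchical standard normal sieve prior whose $\eta_n$-iterated posterior is nearly minimax on both $\Theta_s$ and $\Theta_t$.

The construction starts with the coordinates needed for $\Theta_t$ and then adds the noisiest of the others first.

### 4.2 Three ellipsoids

**THEOREM 4.2** Consider the boxcar of EXAMPLE 1.3 and any $0<s_0<s_1<s_2$. With $\rho^\star(s)=s/(s+2)$, put
$$\kappa:=\frac{\rho^\star(s_0)}{12}\,\min\big\{\rho^\star(s_1)-\rho^\star(s_0),\ \rho^\star(s_2)-\rho^\star(s_1)\big\}>0 .$$
No ordered procedure attains $\rho^\star(s_k)-\kappa$ on $\Theta_{s_k}$ for all three of $k=0,1,2$.

**THEOREM 4.3** Consider EXAMPLE 1.2, and let $0<s_0<s_1<s_2$ satisfy $\gamma(2s_2+v)<2s_0+v$. There is $\kappa>0$ such that no ordered procedure attains $\rho^\star(s_k)-\kappa$ on $\Theta_{s_k}$ for all three of $k=0,1,2$.

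Every interval of positive length contains such a triple. Hence the condition $\lambda_j\asymp j^{-a}$ cannot be relaxed to $j^{-a-\varepsilon}\le\lambda_j\le j^{-a}$ for any $\varepsilon>0$, even if the ordered family is tailored to the operator. We do not claim that the value of $\kappa$ in THEOREM 4.2 is optimal.

### 4.3 Unordered families

The ordering cannot be dropped from these theorems. Spike and slab priors are also mixtures of centred Gaussian priors, and they behave like thresholding rules, as shown in the direct model by HOFFMANN ET AL. (2015).

**PROPOSITION 4.1** Let ASSUMPTION 1.1 hold and let $\eta_n\in[1,\infty)$. There is a product prior, with each marginal a mixture of $\delta_0$ and $\mathcal N(0,1)$, whose $\eta_n$-iterated posterior is nearly minimax on every $\Theta_s$.

## A Proof of LEMMA 1.1

Write $\delta_j:=\operatorname{dist}(j\alpha,\mathbb Z)$, so that $\delta_j\ge\omega/j$ for some $\omega>0$. Since $\Lambda_j\asymp j^2/\delta_j^2$, the first part of ASSUMPTION 1.1 holds with $a=1$ and $b=2$.

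One of $\delta_j,\delta_{j+1}$ is at least $\delta_1/2$, which provides easy indices. By Dirichlet's theorem, for each integer $m$ there is $j\le m$ with $\delta_j\le1/m$, and then $j\ge\omega m$. This provides hard indices and shows that $\sum_{j\le m}\Lambda_j\gtrsim m^4$. The points $j\alpha$, $0\le j\le m$, are $\omega/m$-separated modulo one. Hence $\sum_{j\le m}\delta_j^{-2}\le2\sum_{k\ge1}(m/\omega k)^2$, which gives $\sum_{j\le m}\Lambda_j\lesssim m^4$.

For the last claim, cut the circle into $\lfloor m/2N\rfloor$ equal arcs, each of length at most $4N/m$. One arc contains the points of $2N+1$ indices $j_0<\dots<j_{2N}$ in $[0,m]$. Consecutive ones differ by at least $\omega m/4N$. The $N$ indices $i=j_k-j_0$, $N<k\le2N$, therefore satisfy $i\ge\omega m/4$ and $\delta_i\le4N/m$. ∎

## B Proof of PROPOSITION 2.1

With high probability $\max_{j\le n}|\xi_j|\le L/2$, and then
$$\mu_j^2/2-2L^2\le X_j^2-L^2\le2\mu_j^2-L^2/2,\qquad j\le n .$$
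Put $V_m:=\sum_{j\le m}\Lambda_j$ and $\mathfrak b_m:=\sum_{j>m}(\theta_j^\circ)^2$, and fix $m\le n$. If $\widehat m>m$, comparing the criterion at $\widehat m$ and at $m$ gives $L^2(V_{\widehat m}-V_m)\le4n\mathfrak b_m$. If $\widehat m<m$, it gives $n(\mathfrak b_{\widehat m}-\mathfrak b_m)\le4L^2V_m$. In all cases
$$\|\overline\theta^{\widehat m}-\theta^\circ\|^2\le\mathfrak b_{\widehat m}+\frac{L^2V_{\widehat m}}{4n}\le2\mathfrak b_m+\frac{5L^2V_m}{n}.$$
Take $m=\lceil n^{1/(2s+v)}\rceil$. ∎

## C Proof of THEOREM 3.1

### C.1 Four lemmas on ordered procedures

Write $h_j(u):=\langle e_j,H_ue_j\rangle$. This is a non-decreasing function of $u$ with values in $[0,1]$.

Under (H), statements about all $u$, including suprema, are understood up to $\nu$-null sets. Almost surely, the series defining $Q_u(\xi)$ and all the $(H_u\xi)_j$ converge for all $u$ in this sense. They still converge after finitely many coordinates of $\xi$ are changed, and the lower bounds involve only such data.

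The first lemma is the usual monotone likelihood ratio or exchange argument. It removes the hyperprior, the penalty and $\eta$ from the problem.

**LEMMA C.1** For two data sequences $w,w'$ put $D(u):=Q_u(w')-Q_u(w)$. Then, for every real $d$,
$$\mathbb P(D(U)>d\mid X=w)\le\mathbb P(D(U)>d\mid X=w').$$

*Proof.* Under (H), the second law of $U$ has a density proportional to $e^{\eta D/2}$ with respect to the first. This density is an increasing function of $D$. Under (E), let $u$ and $u'$ be maximisers at $w$ and $w'$. Adding the two optimality inequalities gives $D(u')\ge D(u)$. ∎

The next lemma is a form of the maximal inequality for ordered smoothers, an idea due to KNEIP (1994).

**LEMMA C.2** For finitely supported $z$ and any set of coordinates $J$,
$$\mathbb E\sup_u|\langle H_uz,P_J\xi\rangle|\le2\|z\|.$$

*Proof.* It suffices to treat countably many $u$, because an essential supremum is almost surely the supremum along an i.i.d. sequence drawn from the normalised measure $\nu$. Adjoin the operator $0$ to the family. Put $Z_u:=\langle H_uz,P_J\xi\rangle$ and $\tau_u:=\langle z,H_uz\rangle\in[0,\|z\|^2]$.

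For $u\le u'$ we have $(H_{u'}-H_u)^2\preceq H_{u'}-H_u$, so $\mathbb E(Z_{u'}-Z_u)^2\le\tau_{u'}-\tau_u$. The Sudakov–Fernique inequality, comparing $Z_u$ with a Brownian motion at the times $\tau_u$, gives $\mathbb E\sup_uZ_u\le\|z\|$. The same holds for $-Z_u$, and both suprema are non-negative. ∎

Suppose that an ordered procedure attains $\rho(s)$ on $\Theta_s$. Given $(X,U)$, symmetry implies that $\boldsymbol\theta$ is at least as far from $\theta^\circ$ as its centre is, with probability at least $1/2$. So for each $\varepsilon>0$, with high probability uniformly over $\Theta_s$,
$$\sum_j\Lambda_j\big((H_UX)_j-\mu_j\big)^2\le n^{1-\rho(s)+\varepsilon}=n^{vy_s+\varepsilon}. \tag{C.1}$$
For a finite set $J$ put $\mathcal U_J:=\{u:\min_{k\in J}h_k(u)\ge1/2\}$. Indices, sets and signals below may depend on $n$.

**LEMMA C.3** Let an ordered procedure attain $\rho(s)$ on $\Theta_s$. Fix $x<x_s$ and $y>y_s$, and let $J$ be finite with $\sum_{k\in J}\Lambda_k\gtrsim n^{vy}$.

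(a) If $j=O(n^x)$ and $\theta^\circ=j^{-s}e_j$, then $\mu_j\to\infty$, and $h_j(U)\to1$ in probability.

(b) If $\theta^\circ\in\Theta_s$ is finitely supported, then $\limsup_n\mathbb P_{\theta^\circ}(U\in\mathcal U_J)\le1/2$.

(c) For each constant $C$ and all large $n$, we have $h_i(u)\ge3/4$ for all $i\le Cn^x$ and all $u\in\mathcal U_J$.

*Proof.* (a) Put $A:=\sqrt n\lambda_jj^{-s}$. The number $\Lambda_jA^2=nj^{-2s}$ exceeds $n^{1-\rho(s)}$ by a power of $n$. By (C.1), $(H_UX)_j/A$ tends in probability to $1$ under $\theta^\circ$, and to $0$ under the zero signal. The laws of $\xi+Ae_j$ and $\xi$ are thus asymptotically singular, so $A\to\infty$. Since $(H_UX)_j=Ah_j(U)+(H_U\xi)_j$, LEMMA C.2 finishes the proof.

(b) By (C.1), the average of $((H_UX)_k-\mu_k)^2\wedge1$ over $k\in J$, with weights proportional to $\Lambda_k$, tends to zero in mean. So there is a deterministic $k=k_n\in J$ with $(H_UX)_k-\mu_k\to0$ in probability. It remains to show that, for every $\varepsilon>0$, the event
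$$F:=\{h_k(U)\ge1/2,\ |(H_UX)_k-\mu_k|\le\varepsilon\}$$
has probability at most $1/2+\varepsilon$.

Let $w'=w+\Delta e_k$ with $|\Delta|>4\varepsilon$. Then
$$D(u)=2\Delta(H_uw)_k+\Delta^2h_k(u)=2\Delta(H_uw')_k-\Delta^2h_k(u).$$
When $X=w$, the event $F$ implies $D(U)>2\Delta\mu_k$. When $X=w'$, it implies $D(U)<2\Delta\mu_k$. LEMMA C.1 gives $\mathbb P(F\mid X=w)+\mathbb P(F\mid X=w')\le1$.

Thus, with the other coordinates fixed, the values of $X_k$ for which $\mathbb P(F\mid X)>1/2$ lie in an interval of length $4\varepsilon$. Hence $\mathbb P(F)\le\frac12+\frac12\cdot4\varepsilon/\sqrt{2\pi}\le\frac12+\varepsilon$.

(c) Parts (a) and (b) hold along every sequence of indices $i\le Cn^x$, hence uniformly over them. Applied to $\theta^\circ=i^{-s}e_i$, they show for large $n$ that some $u_i\notin\mathcal U_J$ satisfies $h_i(u_i)\ge3/4$. By monotonicity, every $u\in\mathcal U_J$ is larger than $u_i$, and so $h_i(u)\ge3/4$. ∎

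The last lemma shows that whatever a weak signal can switch on is also switched on by a stronger signal or, if many coordinates are involved, by noise alone. The scale $\sqrt{|I|}$ for $A^2$ is the familiar one of chi-square detection (INGSTER AND SUSLINA (2003)).

**LEMMA C.4** Let $A\ge1$ and let $I$ be a finite set. Suppose that, under $\mu=Ae_j$, we have $\min_{i\in I}h_i(U)\ge3/4$ with high probability.

(a) If $i\in I$ and $B/A\to\infty$, then under $\mu=Be_i$ we have $h_i(U)\ge1/2$ with high probability.

(b) If $A^4=o(|I|)$, then under $\mu=0$ we have $\|P_IH_UX\|^2\ge|I|/5$ with high probability.

*Proof.* Put $X=\xi+Ae_j$. In each part we construct other data $X'$ from the same $\xi$. We write $U$ and $U'$ for the indices generated from $X$ and $X'$, and put $D(u):=Q_u(X')-Q_u(X)$.

(a) Take $X'=\xi+Be_i$. By LEMMA C.2, uniformly in $u$,
$$D(u)=B^2h_i(u)+2B(H_u\xi)_i-A^2h_j(u)-2A(H_u\xi)_j=B^2\big(h_i(u)+o_{\mathbb P}(1)\big).$$
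Hence $D(U)>5B^2/8$ with high probability. By LEMMA C.1 the same holds for $D(U')$, which gives the claim.

(b) Put $N:=|I|$, $\zeta:=P_I\xi$ and $\epsilon:=AN^{-3/4}$. Then $\epsilon^2N\to0$ and $A^2=o(\epsilon N)$. Take $X'=\xi+\epsilon\zeta$. The Kullback–Leibler divergence between the laws of $X'$ and $\xi$ is $O(\epsilon^2N)$, so it suffices to prove the conclusion for $X'$.

LEMMA C.2, applied conditionally on $\zeta$, gives $\sup_u|\langle H_u\zeta,\xi-\zeta\rangle|=O_{\mathbb P}(\sqrt N)$. Therefore, uniformly in $u$,
$$\begin{aligned}
D(u)&=2\epsilon\langle\zeta,H_u\xi\rangle+\epsilon^2\langle\zeta,H_u\zeta\rangle-A^2h_j(u)-2A(H_u\xi)_j=2\epsilon\big(\langle\zeta,H_u\zeta\rangle+o_{\mathbb P}(N)\big),\\
\langle\zeta,H_uX'\rangle&=\langle\zeta,H_u\zeta\rangle+o_{\mathbb P}(N).
\end{aligned}$$

Consider those matrices $P_IH_uP_I$ whose diagonal entries on $I$ are all at least $3/4$. They are totally ordered, so they decrease to a deterministic limit $G$, with eigenvalues in $[0,1]$ and trace at least $3N/4$. The variable $\langle\zeta,G\zeta\rangle$ has mean at least $3N/4$ and variance at most $2N$. Hence $D(U)>\epsilon N$ with high probability.

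By LEMMA C.1, also $D(U')>\epsilon N$ with high probability, and then $\langle\zeta,H_{U'}X'\rangle\ge N/2-o_{\mathbb P}(N)$. Since $\|\zeta\|^2/N\to1$ in probability, the Cauchy–Schwarz inequality concludes the proof. ∎

### C.2 Proof of the lower bound

Suppose that a sieve procedure attains the exponents, that $x_s>y_t$, and that (3.1) or (3.2) fails. Choose $y_t<y<x<x_s$ so that the same condition fails with $(x,y)$ in place of $(x_s,y_t)$.

By LEMMA C.3(a), for large $n$ we have $h_i\ge3/4$ for all $i\le cn^x$. LEMMA C.3(b), with $J$ the set of integers in $[1,n^y]$, then gives
$$\limsup_n\mathbb P_{\theta^\circ}(U\ge n^y)\le1/2\qquad\text{for finitely supported }\theta^\circ\in\Theta_t. \tag{C.2}$$
Choose a hard index $j\in[n^x,cn^x]$. The signal $j^{-s}e_j$ has $\mu=Ae_j$ with $A^2\asymp n^{1-2(s+b)x}$. By LEMMA C.3(a), $A\to\infty$ and $U\ge j$ with high probability under this signal. So the hypothesis of LEMMA C.4 holds when $I$ is the set of integers in $[n^y,n^x]$.

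Assume first that $(s+b)x>(t+a)y$. Choose an easy index $i\in[n^y,cn^y]$. The signal $i^{-t}e_i\in\Theta_t$ has $\mu=Be_i$ with $B^2\asymp n^{1-2(t+a)y}$, so $B/A\to\infty$. By LEMMA C.4(a), $U\ge i$ with high probability under this signal. This contradicts (C.2).

Assume next that $(2s+2b+\frac12)x>1$. Then $A^4=o(n^x)=o(|I|)$. By LEMMA C.4(b), under $\theta^\circ=0$ we have $P_IH_UX\ne0$, and hence $U\ge n^y$, with high probability. This again contradicts (C.2). ∎

### C.3 Proof of the upper bound

We first describe a construction that is also used for THEOREM 4.1. Let $B_0,\dots,B_K$ be disjoint sets of integers in $[1,2n^{1/v}]$, with $K=O(L)$, and put $E_u:=B_0\cup\dots\cup B_u$. Let $d_1\le\dots\le d_K$ satisfy
$$d_k\ge L^2(1\vee|B_k|)^{1/2}.$$
Given $U=u$, the prior is standard normal on the coordinates in $E_u$ and zero elsewhere. Thus $h_j=n\eta/(n\eta+\Lambda_j)$, and on $E_K$ we have $h_j\ge h_*:=(1+2^vc)^{-1}$. Take the hyperprior
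$$\pi(u)\propto\prod_{j\in E_u}(1-h_j)^{-1/2}\,\exp\Big\{-\frac\eta2\Big(\sum_{j\in E_u}h_j+\sum_{k=1}^ud_k\Big)\Big\}.$$
The iterated posterior of $U$ is proportional to $\exp(\frac\eta2\sum_{k=1}^uT_k)$, where
$$T_k:=\sum_{j\in B_k}h_j(X_j^2-1)-d_k .$$
For $\eta=\infty$ we have $h_j=1$, and $U$ maximises $\sum_{k=1}^uT_k$.

A posterior draw can be written as $\boldsymbol\theta_j=\vartheta_j\mathbb 1_{j\in E_U}$, where
$$\vartheta_j:=h_jY_j/\lambda_j+\big(h_j\Lambda_j/(n\eta)\big)^{1/2}Z_j$$
and the $Z_j$ are further independent standard normal variables. Since $1-h_j\le1\wedge(\Lambda_j/n)$, for $\|\theta^\circ\|\le1$ we have
$$\mathbb E(\vartheta_j-\theta_j^\circ)^2\le3\Lambda_j/n. \tag{C.3}$$

**LEMMA C.5** There is a constant $C$ such that, with high probability uniformly in $\theta^\circ$ and in $\eta\in[1,\infty]$:

(a) $U=0$ or $\|P_{B_U}\mu\|^2\ge d_U/6$;

(b) $\|P_{B_k}\mu\|^2\le CLd_k$ for all $k>U$.

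*Proof.* Put $r_k:=\sum_{j\in B_k}h_j\mu_j^2$. The variable $T_k+d_k$ has mean $r_k$ and variance at most $2|B_k|+4r_k$. By Chebyshev's inequality, it differs from $r_k$ by more than $r_k/2+d_k/4$ with probability at most $32L^{-4}+8L^{-2}$. So, with probability $1-O(1/L)$,
$$\tfrac12r_k-\tfrac54d_k\le T_k\le\tfrac32r_k-\tfrac34d_k\qquad\text{for all }1\le k\le K .$$
We work on this event.

If $u$ violates (a), then $T_u\le-d_u/2$. Comparison with $u-1$ bounds the posterior mass of $u$ by $e^{-L^2/4}$.

If $\sum_{u<l\le k}T_l>d_k$ for some $k>u$, comparison with $k$ bounds the mass of $u$ by $e^{-L^2/2}$. For every other $u$ and all $k>u$, we have $\frac12r_k-\frac54Kd_k\le d_k$. This gives (b), because $r_k\ge h_*\|P_{B_k}\mu\|^2$.

The discarded values of $u$ have total mass $O(Le^{-L^2/4})$. ∎

**Choice of the blocks.** Assume the condition of THEOREM 3.1. Applied with $t=s$, it forces $x_s\le y_s$, since otherwise (3.1) would fail. Hence $\bar x:=\sup_Sx_s$ and $\underline y:=\inf_Sy_s$ lie in $[0,1/v]$.

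Put $m_k:=2^kn^{\underline y}$, and let $K\ge0$ be the smallest integer with $m_K\ge n^{\bar x}$. Let $B_0$ consist of the integers in $[1,m_0]$, and $B_k$ of those in $(m_{k-1},m_k]$. This defines a sieve procedure. For $1\le k\le K$ set
$$d_k:=2L^2\inf\big\{n^{1-2(s+b)x_s}:\ s\in S,\ n^{x_s}>m_{k-1}\big\}.$$
The set is non-empty and shrinks as $k$ grows, so $d_k$ is non-decreasing. Each $s$ in it has $x_s>\underline y$, hence $x_s>y_t$ for some $t\in S$. By (3.2),
$$n^{1-2(s+b)x_s}\ge n^{x_s/2}\ge m_{k-1}^{1/2}.$$
As $|B_k|\le2m_{k-1}$, LEMMA C.5 applies. Fix $t\in S$ and $\theta^\circ\in\Theta_t$.

**The selected coordinates.** Let $k\ge1$ satisfy $m_{k-1}\ge n^{y_t}$. Every $s$ in the definition of $d_k$ then has $x_s>y_t$. By (3.1),
$$d_k\ge2L^2n^{1-2(t+a)y_t},\qquad\text{whereas}\qquad\|P_{B_k}\mu\|^2\le cn^{1-2(t+a)y_t}.$$
LEMMA C.5(a) excludes all these $k$, so $m_U\le2n^{y_t}$ with high probability. By (C.3), the squared error on $E_U$ is $O_{\mathbb P}(n^{vy_t-1})=O_{\mathbb P}(n^{-\rho(t)})$.

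**The omitted coordinates.** Those beyond $n^{x_t}$ contribute at most $n^{-2tx_t}=n^{-\rho(t)}$. The others lie in blocks $B_k$ with $k>U$ and $m_{k-1}<n^{x_t}$. For such a block, $d_k\le2L^2n^{1-2(t+b)x_t}$ and $\max_{j\in B_k}\Lambda_j\lesssim n^{2bx_t}$. LEMMA C.5(b) gives $\|P_{B_k}\theta^\circ\|^2\lesssim L^3n^{-\rho(t)}$.

Summing over the $O(L)$ blocks, $\|\boldsymbol\theta-\theta^\circ\|^2=O_{\mathbb P}(L^4n^{-\rho(t)})$, uniformly over $\Theta_t$. ∎

## D Proof of THEOREM 4.1

Put $m_s:=n^{1/(2s+v)}$, $m_t:=n^{1/(2t+v)}$ and $V:=cm_s^v\ge\sum_{j\le m_s}\Lambda_j$. In the construction of SECTION C.3, take $B_0:=\{j\le m_t\}$ and
$$B_k:=\{m_t<j\le m_s:\ 2^{-k}V<\Lambda_j\le2^{1-k}V\},\qquad d_k:=L^22^k .$$
We have $|B_k|\le2^k$ for $k\ge1$. Since $\Lambda_j\ge1/c$, a number $K=O(L)$ of blocks covers all $j\le m_s$.

If $\theta^\circ\in\Theta_t$, then $\|P_{B_k}\mu\|^2\le nm_t^{-2t}2^k/V\le2^k$ for $k\ge1$. By LEMMA C.5(a), $U=0$ with high probability. By (C.3), the squared error is $O_{\mathbb P}(m_t^{-2t}+m_t^v/n)=O_{\mathbb P}(n^{-\rho^\star(t)})$.

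If $\theta^\circ\in\Theta_s$, the selected coordinates contribute $O_{\mathbb P}(V/n)$. By LEMMA C.5(b), each omitted block contributes at most $CLd_k2^{1-k}V/n=2CL^3V/n$. The coordinates beyond $m_s$ contribute at most $m_s^{-2s}$. The total is $O_{\mathbb P}(L^4n^{-\rho^\star(s)})$. ∎

## E Proof of THEOREM 4.2

Suppose that an ordered procedure attains $\rho(s_k):=\rho^\star(s_k)-\kappa$ for $k=0,1,2$. Put $z_k:=1/(2s_k+4)$ and $g:=\min(z_0-z_1,z_1-z_2)$. Then
$$\kappa=\frac{s_0\,g}{3(s_0+2)},\qquad x_{s_k}=z_k-\frac{\kappa}{2s_k},\qquad y_{s_k}=z_k+\frac\kappa4 .$$
Since $\kappa/(2s_k)+\kappa/4\le g/12$, we obtain
$$x_{s_0}-y_{s_1}\ge\tfrac{11}{12}g,\qquad x_{s_1}-y_{s_2}\ge\tfrac{11}{12}g,\qquad1-(2s_0+4)x_{s_0}=\tfrac13g .$$

**The roughest ellipsoid.** Choose $x\in(y_{s_1},x_{s_0})$ with $1-(2s_0+4)x<3g/8$, and a hard index $j\in[n^x,cn^x]$. The signal $j^{-s_0}e_j$ has $\mu=Ae_j$ with $A^4=o(n^{3g/4})$. By LEMMA C.3(a), $A\to\infty$ and $U\in\mathcal U_{\{j\}}$ with high probability under this signal.

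**The middle ellipsoid.** Put $N:=\lceil n^{3g/4}\rceil$ and $m:=\lceil n^{y_{s_2}+5g/6}\rceil$. Let $I$ be the set of $N$ indices provided by LEMMA 1.1. We have $\Lambda_j\gtrsim n^{4x}$ with $x>y_{s_1}$, and $y_{s_2}+5g/6<x_{s_1}$. So LEMMA C.3(c), for the smoothness $s_1$, gives $\min_{i\in I}h_i(u)\ge3/4$ for all $u\in\mathcal U_{\{j\}}$.

**The smoothest ellipsoid.** The two previous steps verify the hypotheses of LEMMA C.4(b). Hence, under $\theta^\circ=0$, with high probability
$$\sum_{i\in I}\Lambda_i(H_UX)_i^2\ \ge\ \frac{c'm^4}{5N}\ \gtrsim\ n^{4y_{s_2}+10g/3-3g/4}.$$
This contradicts (C.1) for $s_2$. ∎

## F Proof of THEOREM 4.3

The hypothesis is equivalent to $(s_0+b)/(2s_0+v)>(s_2+a)/(2s_2+v)$. So, for small $\kappa>0$ and $\rho(s_k):=\rho^\star(s_k)-\kappa$, we can choose
$$x\in(y_{s_1},x_{s_0}),\qquad y\in(y_{s_2},x_{s_1}),\qquad\text{with}\quad(s_0+b)x>(s_2+a)y .$$
Suppose that an ordered procedure attains these three exponents.

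Let $J$ be the set of indices $k\in[n^x,2n^x]$ with $\lambda_k=k^{-b}$. Let $I$ be the set of indices $k\in[n^y,2n^y]$ with $\lambda_k=k^{-a}$. Since $2b+\gamma=2a+1=v$,
$$\sum_{k\in J}\Lambda_k\asymp n^{vx},\qquad\sum_{k\in I}\Lambda_k\asymp n^{vy}.$$
The sets $\mathcal U_{\{k\}}$ are upper intervals of $\mathcal U$, so they are nested. Hence there are $j\in J$ and $i\in I$ with $\mathcal U_{\{j\}}=\mathcal U_J$ and $\mathcal U_{\{i\}}=\mathcal U_I$.

The signal $j^{-s_0}e_j$ has $\mu=Ae_j$ with $A^2\asymp n^{1-2(s_0+b)x}$. By LEMMA C.3(a), $A\to\infty$ and $U\in\mathcal U_J$ with high probability under this signal. By LEMMA C.3(c) for $s_1$, this implies $h_i(U)\ge3/4$.

The signal $i^{-s_2}e_i\in\Theta_{s_2}$ has $\mu=Be_i$ with $B^2\asymp n^{1-2(s_2+a)y}$, so $B/A\to\infty$. LEMMA C.4(a), applied to the set $\{i\}$, shows that $U\in\mathcal U_{\{i\}}=\mathcal U_I$ with high probability under this signal. This contradicts LEMMA C.3(b) for $s_2$. ∎

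## G Proof of PROPOSITION 4.1

Set $\boldsymbol\theta_j=0$ for $j>n^{1/v}$. For the other $j$, with $h_j$ as in SECTION C.3, give the Gaussian component the prior odds $(1-h_j)^{-1/2}e^{-\eta L^2}$. Its odds under the iterated posterior are $\exp\{\frac\eta2(h_jX_j^2-2L^2)\}$.

Outside an event of probability at most $ne^{-L^2/2}$, every selected coordinate has $h_jX_j^2\ge L^2$, and every omitted $j\le n^{1/v}$ has $h_jX_j^2\le3L^2$. If moreover $\max_{j\le n}|\xi_j|\le L/2$, the selected coordinates lie in the deterministic set $\{j:|\mu_j|\ge L/2\}$, and the omitted ones up to $n^{1/v}$ satisfy $\mu_j^2\lesssim L^2$. By (C.3), uniformly over $\Theta_s$,
$$\|\boldsymbol\theta-\theta^\circ\|^2=O_{\mathbb P}\Big(L^2\sum_j\big[(\theta_j^\circ)^2\wedge(\Lambda_j/n)\big]+n^{-2s/v}\Big)=O_{\mathbb P}\big(L^2n^{-\rho^\star(s)}\big).\qquad∎$$

## References

ARBEL, J., GAYRAUD, G. and ROUSSEAU, J. (2013). Bayesian optimal adaptive estimation using a sieve prior. *Scandinavian Journal of Statistics*, 40:549–570.

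BLANCHARD, G., HOFFMANN, M. and REISS, M. (2018). Early stopping for statistical inverse problems via truncated SVD estimation. *Electronic Journal of Statistics*, 12:3204–3231.

BUNKE, O. and JOHANNES, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics*, 39:483–502.

CAVALIER, L., GOLUBEV, G. K., PICARD, D. and TSYBAKOV, A. B. (2002). Oracle inequalities for inverse problems. *Annals of Statistics*, 30:843–874.

GIORDANO, M. and SZABÓ, B. (2026). On adaptive posterior contraction rates in Bayesian nonlinear statistical inverse problems. arXiv:2612.42746.

GUGUSHVILI, S., VAN DER VAART, A. and YAN, D. (2020). Bayesian linear inverse problems in regularity scales. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56:2081–2107.

HOFFMANN, M., ROUSSEAU, J. and SCHMIDT-HIEBER, J. (2015). On adaptive posterior concentration rates. *Annals of Statistics*, 43:2259–2295.

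INGSTER, YU. I. and SUSLINA, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

JOHANNES, J. and LOIZEAU, X. Adaptive Bayesian estimation and self informative limit in indirect Gaussian sequence space models. Manuscript.

JOHANNES, J., SIMONI, A. and SCHENK, R. (2016). Adaptive Bayesian estimation in indirect Gaussian sequence space models. arXiv:1502.00184.

JOHNSTONE, I. M. and RAIMONDO, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, 32:1781–1804.

KNAPIK, B. T., SZABÓ, B. T., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2016). Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probability Theory and Related Fields*, 164:771–813.

KNEIP, A. (1994). Ordered linear smoothers. *Annals of Statistics*, 22:835–866.

RAY, K. (2013). Bayesian inverse problems with non-conjugate priors. *Electronic Journal of Statistics*, 7:2516–2549.

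SZABÓ, B. (2014). On Bayesian based adaptive confidence sets for linear functionals. arXiv:1412.0459.

SZABÓ, B. T., VAN DER VAART, A. W. and VAN ZANTEN, J. H. (2013). Empirical Bayes scaling of Gaussian priors in the white noise model. *Electronic Journal of Statistics*, 7:991–1018.
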